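\documentclass[12pt,letterpaper]{article}

\usepackage{cite}
\usepackage{geometry}
\usepackage[compact]{titlesec}
\usepackage{enumitem}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proofof}[1]{\par\noindent{\em Proof [#1]:}}{\hfill $\square$\par\medskip}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{The Capacity of Greedy Scheduling with Teams of $K$ Experts Cannot Be Approximated Within Any Factor Below $K$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Question Answering (QA) forum model of Negi and Yilmaz, teams of at most $K$ experts may work jointly on a request, and a greedy scheduler is guaranteed a fraction $1/K$ of the capacity. We ask how well the load that this scheduler actually sustains can be estimated from the description of a forum. For every $K\geq 2$ and $\delta>0$, we show that no algorithm can distinguish forums that it keeps stable at every load below capacity from forums whose queues diverge at every load above a fraction $1/K+\delta$ of capacity. Hence $K$ is exactly the best factor to which the capacity of the greedy scheduler can be approximated, with no restriction on running time. The result assumes Poisson arrivals, geometric answering times, and ties broken by a fixed order of the topics. It holds for one set of topics, experts and teams, depending only on $K$ and $\delta$.
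\end{abstract}

{\bf Keywords}: question answering, collaboration, greedy scheduling, computability.

\section{Introduction}

Negi and Yilmaz \cite{negi} model a Question Answering (QA) forum as a queuing system in which requests wait in topic queues and are assigned to paid experts, who work alone or in teams. The capacity $\lambda^*$ of such a forum is the value of a linear program. It is achieved by a maximum weight scheduler in the manner of \cite{tassiulas}, which solves an NP-hard assignment problem in each time slot. As a practical alternative, they propose a Two-phase Greedy scheduler, which is stable at every load below $\lambda^*/K$ when no team has more than $K$ members. An operator who adopts it thus knows the sustainable load only to within a factor $K$. Since all the answering rates are known, it is natural to ask whether a closer analysis of the particular forum can narrow this range.

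Experience with wireless networks suggests that it can. There, each link has its own queue, and the local pooling condition certifies that greedy scheduling achieves capacity \cite{dimakis}. For greedy matching on a given graph, the fraction of capacity guaranteed over all traffic equals the local pooling factor \cite{joo}, which is computable, and finer guarantees are also available \cite{li}. In the other direction, stability is undecidable for constrained random walks \cite{gamarnik} and for deterministic priority networks with finite buffers and zero service times \cite{katz}. Stationarity was recently shown to be undecidable for signed Hawkes processes, which are subject to Poisson noise \cite{baeumer}. However, undecidability of stability at one given load would leave open the possibility of estimating the sustainable load to within one percent.

This paper shows that, in the worst case, the range cannot be narrowed at all. We construct forums in which the greedy scheduler is stable at {\em all} loads below $\lambda^*$ if a counter machine halts, and is unstable at {\em all} loads above $(1/K+\delta)\lambda^*$ if it does not. This requires one computation to run correctly while the load varies by nearly a factor $K$. It also requires the outcome to change the efficiency of the forum by nearly that factor, although the experts who carry out the computation supply much more service than they can switch. We meet both requirements with a chain of teams that acts as an amplifier, and with pairs of experts that cancel the effect of the load on the computation.

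The computation itself uses known ideas. These are the reduction from counter machines \cite{minsky,gamarnik}, the simulation of a machine by a piecewise linear network \cite{siegelmann}, clocked copying between two sets of variables \cite{branicky}, and a shrinking clock that fits arbitrarily many steps into a bounded time \cite{asarin}. Stability is proved by the fluid limit method \cite{dai,stolyar}.

\section{Model}
\label{sec:model}

We use the collaboration model of \cite{negi}, with each expert working on at most one request per slot. A {\em forum} consists of a finite set ${\cal X}$ of topics with frequencies $p(x)>0$, experts $1,\ldots,n$, a family ${\cal S}$ of collaboration sets (teams) containing all singletons, and answering rates $q_S(x)\in[0,1]$. All data are rational, and every topic has a positive rate for some set. In each slot, a Poisson number of requests with mean $\lambda p(x)$ arrives in topic $x$, where $\lambda>0$ is the {\em load}. A set $S$ assigned a request in topic $x$ answers it in that slot with probability $q_S(x)$. Arrivals and answering attempts are independent. The queue length of topic $x$ is $Q_x(t)$.

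{\bf Two-phase Greedy scheduler} \cite{negi}: Among the sets whose members are all still free, pick the pair $(x,S)$ of largest reward $Q_x(t)q_S(x)$, assign $S$ to $x$, and repeat while a positive reward remains. Then cancel assignments to each topic $x$ until at most $Q_x(t)$ are left. Ties are not specified in \cite{negi}. We break them by any fixed order of the topics, followed by any fixed order of the sets, and we cancel in a fixed order.

Under this scheduler $Q(t)$ is an irreducible Markov chain, since every state leads to the empty state, which leads to every state. The forum is {\em stable} if the chain is positive recurrent. It is {\em unstable} if the chain is transient, so that $\sum_x Q_x(t)\to\infty$ almost surely. The {\em capacity} $\lambda^*$ is the largest $\lambda$ for which some time sharing of assignments to disjoint sets serves each topic at rate at least $\lambda p(x)$. No scheduler is stable above $\lambda^*$. The {\em greedy capacity} $\lambda_G$ is the supremum of the loads at which the greedy scheduler is stable.

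It is convenient to allow arbitrary nonnegative rational rates, measured per unit of time, and to leave $p$ unnormalized. To return to the model above, let a slot last $1/\Omega$ units, where the integer $\Omega$ exceeds all the rates, and normalize $p$. This changes neither the scheduler's choices nor any ratio of loads. Rates that are not mentioned are zero, and $|\cdot|$ is the maximum norm.

\section{Greedy Capacity}
\label{sec:capacity}

A counter machine has finitely many counters and instructions. An instruction either increments a counter, or branches on whether a counter is zero and decrements it if it is not, or halts. Fix a machine for which it is undecidable whether it halts when started with a given $w\in\mathbb{N}$ in its first counter and zero in the others \cite{minsky}. Our main result is the following.

\begin{theorem}
\label{thm:main}
For every integer $K\geq2$ and rational $\delta>0$, there is a computable sequence of forums $F_w$, $w\in\mathbb{N}$, with collaboration sets of size at most $K$. They have the same topics, experts, collaboration sets, frequencies $p$ and capacity $\lambda^*$, and under the greedy scheduler they satisfy the following.
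\begin{enumerate}[label=(\alph*)]
\item If the machine halts on $w$, then $F_w$ is stable at every load $\lambda<\lambda^*$.
\item If it does not halt on $w$, then $F_w$ is unstable at every load $\lambda\geq(1/K+\delta)\lambda^*$.
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:approx}
Let $K\geq2$ and $\alpha\geq1$. An algorithm that returns a rational $\hat\lambda$ with $\hat\lambda\leq\lambda_G\leq\alpha\hat\lambda$, for every forum with collaboration sets of size at most $K$, exists if and only if $\alpha\geq K$.
\end{corollary}

For example, suppose only pairs collaborate, and take any algorithm that always returns a valid lower bound on $\lambda_G$. On some forum where the greedy scheduler achieves the full capacity, this algorithm certifies at most $51\%$ of it. Since both parts of the theorem cover whole intervals of loads, the corollary also holds if $\lambda_G$ is replaced by the infimum of the loads that are not stable.

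One may wish to require $q_S(x)\geq\max_{i\in S}q_{\{i\}}(x)$, since a team can delegate to its best member. The results are unaffected. Give each expert a private assistant and move her individual rates to that pair. All individual rates then vanish, and the dynamics are the same.

The forums are built in Section \ref{sec:construction} and analyzed in Section \ref{sec:stability}. We first relate the Markov chain to deterministic paths. For $Q\in\mathbb{R}_+^{\cal X}$, let the {\em service} $s_x(Q)$ be the total rate assigned to topic $x$ in the first phase of the scheduler, and call $\lambda p-s(Q)$ the {\em drift}. The map $s$ takes finitely many values and is unchanged when $Q$ is scaled. The mean increment of $Q_x$ per unit time is at least its drift, with equality if $Q_x\geq n$.

Let $M(t)$ be the martingale part of $Q(t)$, and let $\bar Q$ be the linear interpolation of $Q-M$. Then $\bar Q$ is uniformly Lipschitz. The increments of $M$ have bounded variance, so Doob's inequality gives
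\begin{equation}
P\Big(\max_{t\leq T}|M(t)|>r\Big)=O(T/r^2). \label{eqn:doob}
\end{equation}
Constants in $O(\cdot)$ may depend on the forum and the load, but on nothing else.

Let $\Sigma(Q)$ be the convex hull of the values that $s$ takes in every neighborhood of $Q$. A {\em fluid path} is a Lipschitz map $Q:[0,\infty)\to\mathbb{R}_+^{\cal X}$ such that, for almost every $t$, some $\bar s\in\Sigma(Q(t))$ satisfies $\dot Q_x\geq\lambda p(x)-\bar s_x$ for all $x$, with equality when $Q_x>0$. Statements about derivatives are always meant almost everywhere. We often use the fact that a Lipschitz function which decreases at least at a fixed rate whenever it is positive is nonpositive from some time on. The next lemma is a version of the criterion of \cite{dai,stolyar}.

\begin{lemma}
\label{lem:fluid}
If every fluid path has $\inf_t|Q(t)|=0$, the forum is stable.
\end{lemma}

\begin{proofof}{Lemma \ref{lem:fluid}}
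We claim that for some integer $T$, every sample path with $r\doteq|Q(0)|\geq T$ and $\max_{t\leq Tr}|M(t)|\leq r/T$ visits $\{|Q|\leq r/2\}$ by time $Tr$. If not, take a violating path for each $T$, and divide space and time by $r$. By the Arzel\`a--Ascoli theorem, these paths and their cumulative services converge locally uniformly along a subsequence. On a short time interval around $t$, the scaled states lie in a small neighborhood of the limit $Q(t)$, and no assignment is cancelled in a topic with $Q_x(t)>0$. So the limit is a fluid path with $|Q|\geq1/2$ throughout, a contradiction.

Let $\tau$ be the time of the first such visit, or $Tr$ if that is smaller. By \eqref{eqn:doob}, the condition on $M$ fails with probability $O(1/r)$. Also $E|Q(\tau)|^2=O(r^2)$. Hence $E|Q(\tau)|\leq r/2+O(\sqrt r)\leq3r/4$ for all $r$ above some $r_0$. Iterating, the finite set $\{|Q|\leq r_0\}$ is reached in mean time at most $4T|Q(0)|$. As arrivals have finite mean, the chain is positive recurrent.
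\end{proofof}

\begin{proofof}{Corollary \ref{cor:approx}}
If $\alpha<K$, choose $\delta$ with $\alpha(1/K+\delta)<1$. By Theorem \ref{thm:main}, the machine halts on $w$ exactly when the output for $F_w$ exceeds $(1/K+\delta)\lambda^*$. So no such algorithm exists.

If $\alpha\geq K$, return $\lambda^*/K$. The bound $\lambda_G\geq\lambda^*/K$ is stated without proof in \cite[Lemma 6]{negi}, so we recall the standard argument. In any assignment, each set with positive reward meets a greedily chosen set of at least the same reward, and each chosen set is met by at most $K$ of them. Thus $Q\cdot\bar s\geq(\lambda^*/K)\,Q\cdot p$ for $\bar s\in\Sigma(Q)$. For $\lambda<\lambda^*/K$, the Euclidean norm of a nonzero fluid path therefore decreases at least at a fixed rate, and Lemma \ref{lem:fluid} applies.
\end{proofof}

To prove instability we must keep track of the noise. A {\em $\Delta$-path} of a bounded vector field $G$ is a Lipschitz path whose derivative lies in the convex hull of the values of $G$ within distance $\Delta$ of the current point. While no assignment is cancelled, $\bar Q$ is a $\Delta$-path of the drift with $\Delta=\max|M|+O(1)$. If $G$ is defined everywhere, a $\Delta$-path can be continued forever by an Euler polygon with short steps. So estimates for $\Delta$-paths also apply to paths that are stopped early.

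\section{Construction of the Forum}
\label{sec:construction}

Fix a rational $\eps\in(0,1/6)$ with $(1+3\eps)/(K-3\eps)\leq1/K+\delta$, and put
\[
B=300/\eps,\qquad \kappa=K/(K-1),\qquad \lambda_1=1+2\eps-2/B .
\]
We will have $\lambda^*=K-3\eps$, with instability from the load $1+3\eps$ onward in case (b). The forum is made of disjoint groups of experts with no collaboration between groups, so the services of the groups add.

{\bf Chain}: Take topics $0,1,\ldots,k$ with $p(j)=B\gamma^j$, where $\gamma>1$ is rational. For $1\leq j\leq k$, {\em link} $j$ is a team of $K$ experts. The team has rate $B\gamma^{j-1}$ on topic $j-1$, and each member alone has that same rate on topic $j$. So the members work together if $Q_j<Q_{j-1}$ and separately if $Q_j>Q_{j-1}$.

The rest of the forum will serve only the two ends of the chain. It gives topic $k$ a service of at most $B\gamma^k$. When $Q_0>0$, it gives topic $0$ the service $B\kappa(\rho-1)$, where the {\em control} $\rho\in[1+2\eps,K-2\eps]$ depends on the state. Define the {\em level} of the chain as
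\[
R=\sum_{j=0}^kK^{-j}Q_j\Big/\sum_{j=0}^kK^{-j}.
\]

\begin{lemma}
\label{lem:chain}
For a suitable $\gamma$ and all sufficiently large $k$, both determined by $K$ and $\eps$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $\lambda\leq\lambda_1$, every fluid path has $Q_0=\cdots=Q_k=0$ from some time on.
\item If $\lambda_1\leq\lambda\leq K-\eps$, every fluid path has $Q_0=\cdots=Q_k=R$ from some time on. When these queues are positive, the drift of $R$ is within $1$ of $B(\lambda-\rho)$.
\item For the loads in (b), consider the drift on states with $Q_0,\ldots,Q_k>0$. Any $\Delta$-path of it that starts with these queues equal keeps $|Q_j-R|=O(\Delta)$ for all $j$.
\end{enumerate}
\end{lemma}

This is the amplifier. A control of fixed size at one end moves all the queues together, over almost the whole range of loads between $1$ and $K$. The other end tolerates a disturbance of size $B\gamma^k$, which is as large as we wish.

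\medskip
\begin{proofof}{Lemma \ref{lem:chain}}
Let $\phi_j=1$ if link $j$ works separately and $\phi_j=0$ otherwise. Write the outside service of topic $k$ as $B\gamma^k(1-\phi_{k+1})$, with $\phi_{k+1}\in[0,1]$. The drifts of positive queues are
\begin{align*}
D_0&=B\,[\lambda-1+\phi_1-\kappa(\rho-1)],\\
D_j&=B\gamma^j\,[\lambda-1+\phi_{j+1}-(K/\gamma)\phi_j],\qquad 1\leq j\leq k.
\end{align*}
Convex combinations have the same form, with $\phi_j\in[0,1]$. On a fluid path $\dot Q_j\geq D_j$, with equality if $Q_j>0$. In the average of the $D_j$ with weights $K^{-j}$, the terms in $\phi_1,\ldots,\phi_k$ cancel, leaving
\[
c=B\,\frac{(\lambda-1)\sum_{j=0}^k(\gamma/K)^j-\kappa(\rho-1)+(\gamma/K)^k\phi_{k+1}}{\sum_{j=0}^kK^{-j}} .
\]
As $k\to\infty$ and then $\gamma\downarrow1$, this tends to $B(\lambda-\rho)$, uniformly for $\lambda,\rho\in[1,K]$. Choose $\gamma$ so that $K/\gamma\geq K-\eps/2$, and so that $|c-B(\lambda-\rho)|\leq1$ for all large $k$.

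Let $\lambda_1\leq\lambda\leq K-\eps$. Put $\phi^*_{k+1}=\phi_{k+1}$ and, for $j=k,\ldots,1$,
\begin{equation}
\phi_j^*=(\gamma/K)\,[\lambda-\gamma^{-j}c/B-1+\phi^*_{j+1}]. \label{eqn:phistar}
\end{equation}
Both $\lambda$ and $\lambda-c/B$ lie in $[1+\eps,K-\eps]$, and hence so does $\lambda-\gamma^{-j}c/B$. By induction, $\frac{\eps}{2K}\leq\phi_j^*\leq1-\frac{\eps}{2K}$ for $1\leq j\leq k$. With $\phi^*$ in place of $\phi$ we have $D_j=c$ for $j\geq1$, and also for $j=0$ because the average is $c$. Therefore, for any real $\theta$,
\begin{equation}
\begin{split}
\sum_{j=0}^kK^{-j}(Q_j-\theta)D_j={}&c\sum_{j=0}^kK^{-j}(Q_j-\theta)\\
&-B\sum_{j=1}^k(\gamma/K)^{j-1}(\phi_j-\phi_j^*)(Q_j-Q_{j-1}).
\end{split}\label{eqn:identity}
\end{equation}
On a fluid path, $\phi_j=1$ if $Q_j>Q_{j-1}$ and $\phi_j=0$ if $Q_j<Q_{j-1}$, so
\begin{equation}
(\phi_j-\phi_j^*)(Q_j-Q_{j-1})\geq\tfrac{\eps}{2K}\,|Q_j-Q_{j-1}|. \label{eqn:dissipation}
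\end{equation}

Let $V=\frac12\sum_jK^{-j}(Q_j-R)^2$, so that $\dot V=\sum_jK^{-j}(Q_j-R)\dot Q_j$. An empty queue has $Q_j-R\leq0$, so $\dot V$ is at most the left side of \eqref{eqn:identity} with $\theta=R$. Thus $\dot V\leq-c_0\sqrt V$ for a constant $c_0>0$, which proves (b). On a $\Delta$-path, \eqref{eqn:dissipation} holds up to $O(\Delta)$. Then $\dot V\leq-c_0\sqrt V+O(\Delta)$, which proves (c).

For (a), each $D_j$ is at most its value at load $\lambda_1$, where $c\leq-1$. Taking $\theta=0$ in \eqref{eqn:identity}, the derivative of $\frac12\sum_jK^{-j}Q_j^2$ is at most $-\sum_jK^{-j}Q_j$. So this sum reaches zero in finite time and stays there.
\end{proofof}

{\bf Gates}: A {\em test} compares $\alpha Q_x$ with $\alpha'Q_{x'}$, for topics $x\neq x'$ and positive rationals $\alpha,\alpha'$. The larger side wins, and a tie goes to the topic that the scheduler prefers. Fix a set $Y$ of topics, a finite list of tests within $Y$, and an integer $\Gamma\geq1$. Let $\omega(Q)$ be the list of outcomes. A state is {\em balanced} if the queues of the topics involved are positive and within a factor $\Gamma$ of each other.

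\begin{lemma}
\label{lem:gates}
The following groups of experts can be built with collaboration sets of size at most two.
\begin{enumerate}[label=(\alph*)]
\item Given prescribed outcomes for some of the tests, an output topic (in $Y$ or not), and a rational $U>0$, there is a {\em gate}. It has an output expert, whose individual rate on the output topic may be set anywhere in $[0,U]$, and all its other rates are on $Y$. In balanced states, she supplies this rate exactly when the prescribed outcomes hold, and the service of the whole gate depends only on $\omega(Q)$.
\item Given a rational $H>0$, there are a group of gates and a vector $s^0\in\mathbb{Q}^Y$ with the following property. For every map $f$ from outcome lists to $\mathbb{Q}^Y$ with $|f|\leq H$, the output rates can be set in $[0,2H+1]$ so that the service in balanced states is $s^0-f(\omega(Q))$.
\end{enumerate}
\end{lemma}

\begin{proofof}{Lemma \ref{lem:gates}}
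Scale the coefficients of each test so that both exceed $2\Gamma^2U+1$, and let $\zeta\in(0,1]$ be rational. A {\em sensor} for the test has five experts $i_1,\ldots,i_5$. The pairs $\{i_1,i_2\}$ and $\{i_2,i_3\}$ have rates $\alpha-\zeta$ and $\alpha$ on $x$. The pairs $\{i_3,i_4\}$ and $\{i_4,i_5\}$ have rates $\alpha'$ and $\alpha'-\zeta$ on $x'$. If $x$ wins, the scheduler picks $\{i_2,i_3\}$ and $\{i_4,i_5\}$, leaving $i_1$ free. Otherwise it picks the other two pairs, leaving $i_5$ free. The service is $\alpha$ on $x$ and $\alpha'$ on $x'$, less $\zeta$ on the losing topic.

A gate has its own sensor for each prescribed test. Pair the output expert with the end of each sensor that is left free when the outcome is {\em not} the prescribed one. Give these pairs the rate $2\Gamma U$ on one fixed topic of $Y$. In a balanced state, their rewards are below all the sensor rewards and above her individual reward. So she joins exactly one of these pairs if some outcome is wrong, and is left to work alone otherwise. This proves (a).

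For (b), take $U=2H+1$ and build one gate for each complete outcome list $\omega$ and each output topic $x\in Y$. Let $1/\zeta$ be the total number of sensors, and let $\ell_x(\omega)$ be the number of sensors in which $x$ loses under $\omega$. Give gate $(\omega,x)$ the output rate $H-f_x(\omega)+\zeta\ell_x(\omega)$. The last term cancels the varying part of the service of the sensors. The number of output experts working in pairs is the same in all balanced states, so their service is constant.
\end{proofof}

{\bf Program}: We first express the machine as an iteration
\begin{equation}
z^{(i+1)}=(Az^{(i)})^+, \label{eqn:relu}
\end{equation}
with the positive part taken in each coordinate. The vector $z$ lists the indicators $e_\ell$ that instruction $\ell$ is current, and the counter values. For each branching instruction $\ell$, it also lists $o_\ell=(e_\ell-c_\ell)^+$, where $c_\ell$ is the value of the counter tested. Then $o_\ell$ indicates that the zero branch is taken, and $e_\ell-o_\ell$ indicates the other branch. So the next indicators and counters are nonnegative and linear in $z$, and each next $o_\ell$ is the positive part of a linear function of $z$. This gives \eqref{eqn:relu} with $A$ independent of $w$.

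Let coordinate $1$ indicate the halting instruction, which has no successor. By homogeneity, we may scale $A$ and $z^{(0)}$ so that $|Az|\leq|z|/2$ for all $z$ and $|z^{(0)}|\leq1/32$. The machine halts on $w$ exactly when $z_1^{(i)}>0$ for some $i\geq1$.

A {\em clock} with gain $g$ is a pair of variables $(a,b)$ with velocities $(-1,1)$, $(-1,-1)$, $(1,-1)$ and $(g,1)$ in the first, second, third and fourth quadrants. From $(L,0)$, it spends time $L$ in each quadrant and completes its {\em turn} at $(gL,0)$.

The program is a vector field $G$ on a vector $y$ of real {\em registers}. These are an outer clock $(a,b)$, two margin registers $m,m'$, and the {\em work registers}. The work registers are an inner clock $(a',b')$, two vectors $z,z'$ of the dimension in \eqref{eqn:relu}, and an output $h$. A turn of the outer clock is a {\em round}, and its quadrant is the {\em stage}. The other velocities are as follows, with unlisted ones being zero.
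\begin{enumerate}[label=Stage \arabic*.,leftmargin=*]
\item $\dot m=-100\sgn m$ and $\dot m'=100\sgn m$. Every work register has $\dot y_x=-100\sgn y_x$.
\item $\dot m'=-100\sgn m'$, \ $\dot m=150\sgn m'$, \ $\dot a'=\frac18+100\sgn m'$, \ $\dot z=z^{(0)}$.
\item The inner clock runs with gain $1/2$. In its four quadrants, respectively,
\begin{enumerate}[label=(\roman*)]
\item $\dot z=-\sgn z$ and $\dot z'=A\sgn z$;
\item $\dot z'_j=\ind{z'_j<0}$ for all $j$;
\item $\dot z'=-\sgn z'$ and $\dot z=\sgn z'$;
\item $\dot h=\ind{h<z_1}$.
\end{enumerate}
\item If $h>m$, we say that the {\em brake} is on. The outer gain is then $1/2$, and $\dot m=-100\sgn m$. Otherwise the outer gain is $2$.
\end{enumerate}
Here $\sgn$ takes the values $\pm1$. Ties will be decided by the corresponding tests, and the analysis does not depend on how.

Thus each round erases the work registers, loads the input and runs the machine. If no halt is seen, $L$ doubles and the margin grows by the factor $3/2$. The margin becomes small relative to $L$, which allows ever longer runs. It also grows faster than the noise, so that noise is not mistaken for a halt.

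\begin{lemma}
\label{lem:program}
The clocks and Stage 3 satisfy the following estimates.
\begin{enumerate}[label=(\alph*)]
\item Let a $\Delta$-path of a clock with gains in $[1/2,2]$ start within $O(\Delta)$ of $(L,0)$, with $L/\Delta$ sufficiently large. During its turn it spends an interval of length $L+O(\Delta)$ in each quadrant at distance more than $\Delta$ from the axes, and time $O(\Delta)$ elsewhere. It keeps $\max(|a|,|b|)\geq L/4$. It ends at a point $(L',0)$, where $L'$ is within $O(\Delta)$ of the integral of the gain over the fourth interval.
\item Let a $\Delta$-path of the Stage 3 field on the work registers start within $O(\Delta)$ of the point with $a'=u\geq L/16$, $z=Lz^{(0)}$, and the others zero. If $\ell\geq1$ and $2^{-\ell}u/\Delta$ is sufficiently large, the $\ell$th inner turn ends at time $8u(1-2^{-\ell})+O(\ell\Delta)$. At that time,
\[
h=L\max_{1\leq i\leq\ell}z_1^{(i)}+O(\ell\Delta).
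\]
\end{enumerate}
\end{lemma}

\begin{proofof}{Lemma \ref{lem:program}}
At distance more than $\Delta$ from the axes, a clock has the velocity of its quadrant. On the two sides of a half-axis, the components of velocity normal to it have the same sign and size at least $1/2$. So the strip around each half-axis is crossed once, in time at most $4\Delta$. This gives (a).

For (b), note that a register with velocity $-\sgn y_x$ approaches zero at unit speed while $|y_x|>\Delta$, and then stays in $[-\Delta,\Delta]$. Consider a turn starting with $a'=u_i$, $z=Z_i$, $z'=O(\Delta)$ and $|Z_i|\leq3u_i/4$, where $u_i/\Delta$ is large. The passages between quadrants change each register by $O(\Delta)$, and each quadrant lasts long enough for its operation to finish.

Quadrant (i) brings $z$ to $O(\Delta)$ and conserves $z'+Az$, so it leaves $z'=AZ_i+O(\Delta)$. Quadrant (ii) takes the positive part of $z'$, up to $O(\Delta)$. Quadrant (iii) brings $z'$ to $O(\Delta)$ and conserves $z+z'$. Quadrant (iv) replaces $h$ by $\max(h,z_1)+O(\Delta)$. Hence the next turn starts with $b'=0$, $z'=O(\Delta)$ and
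\[
u_{i+1}=u_i/2+O(\Delta),\qquad Z_{i+1}=(AZ_i)^++O(\Delta),
\]
where the constants do not depend on $i$. Both maps contract distances by a factor of at least two. So $u_i=2^{-i}u+O(\Delta)$ and $Z_i=Lz^{(i)}+O(\Delta)$ uniformly in $i$. Since $|Lz^{(i)}|\leq2^{-i}u/2$, the starting conditions hold for all $i<\ell$. Summing the durations $4u_i+O(\Delta)$ and the errors in $h$ finishes the proof.
\end{proofof}

{\bf Forum $F_w$}: Add idle work registers until the number $d$ of registers is a perfect square, and put $\Lambda=2\sqrt d$. Besides the chain, take one topic for each register and a reference topic $v$. These $d+1$ topics form $Y$. The registers are read from the queues as
\[
X_x=\Lambda Q_x,\qquad y_x=X_x-Q_v,\qquad N=\max(|a|,|b|).
\]
Let $\tilde G$ be the program modified so that, in Stage 4, the brake is also on whenever $N>Q_v/50$. Every comparison in $\tilde G$ is decided by tests within $Y$, and $\tilde G$ is bounded uniformly in $w$. Balanced states refer to the topics $Y\cup\{0\}$, with $\Gamma=4\Lambda$. Put $p(v)=\beta$ and $p(x)=\beta/\Lambda$ for each register $x$, with $\beta$ chosen below. We add four groups of experts.

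{\em Control.} One expert has rate $2\eps B\kappa$ on topic $0$. One gate has output rate $B\kappa(K-1-4\eps)$ on topic $0$, and its condition is $N<Q_v/100$, a conjunction of four tests. The control $\rho$ is then always in its allowed range. In balanced states,
\begin{equation}
\rho=K-2\eps\ \mbox{ if }N<Q_v/100,\qquad \rho=1+2\eps\ \mbox{ if }N>Q_v/100. \label{eqn:control}
\end{equation}

{\em Computation.} Apply Lemma \ref{lem:gates}(b) with $f$ equal to $\tilde G/\Lambda$ (taken to be zero at $v$) plus the service of the control gate on $Y$. Add one expert of rate $p(x)-s^0_x$ on each $x\in Y$. In balanced states, this group and the control together give the service $\beta$ to $v$ and $(\beta-\tilde G_x)/\Lambda$ to register $x$. In any state, their service to $x\in Y$ exceeds $p(x)$ by at most a constant independent of $\beta$ and $w$. Choose $\beta$ so large that the added rates are positive, that this service is at most $(1+\eps/2)p(x)$, and that $\eps\beta/2>2BK$.

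{\em Regulation.} Let $r=K\beta/d$. For each register $x$, add three experts. The first two form a pair with rate $r$ on topic $k$. Alone, the first has rate $r$ on $v$, and the second has rates $\Lambda r/4$ on $x$ and $r/8$ on $k$. The third has rates $\Lambda r/4$ on $x$ and $r/2$ on $k$. Note that $dr=Kp(v)$ and $\Lambda r/4=Kp(x)$. Comparing rewards gives the following.
\begin{itemize}
\item The third expert serves $x$ if $X_x>2Q_k$, and does not if $X_x<2Q_k$.
\item If $Q_v>Q_k$, the first expert serves $v$. If also $X_x>Q_k/2$, the second serves $x$.
\item The second expert never serves $x$ if $X_x<Q_k/2$.
\item If $Q_v<Q_k$ and $X_x<4Q_k$, the first two work together on $k$.
\end{itemize}
This group gives topic $k$ a service of at most $2K\beta$. We now choose $k$ large enough for Lemma \ref{lem:chain} and for $B\gamma^k\geq2K\beta$.

{\em Bottleneck.} One further topic, of frequency $1$, has its own expert of rate $K-3\eps$.

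The construction is effective, and only the output rates of the computation depend on $w$, within a fixed range. The bottleneck gives $\lambda^*\leq K-3\eps$. To support this load, put the first and second regulating experts on $v$ and on their registers, and put the control's output expert on topic $0$. Let link $j$ work separately for the fraction $\phi_j^*$ of the time, given by \eqref{eqn:phistar} with $\rho=K-2\eps$ and $\phi_{k+1}=1$. Every chain topic then has drift $c\leq-B\eps+1<0$. Hence $\lambda^*=K-3\eps$ for all $w$.

The regulation removes the load from the motion of the registers. In a balanced state with all $X_x<4Q_k$, write $\chi=\ind{Q_v>Q_k}$. The drift of $Q_v$ is $(\lambda-1-K\chi)\beta$. Subtracting it from the drift of $X_x$ shows that the drift of $y_x$ is
\begin{equation}
\tilde G_x+K\beta\big(\chi\,\ind{X_x<Q_k/2}-\ind{X_x>2Q_k}\big). \label{eqn:registers}
\end{equation}
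We call the second term the {\em guard}. Neither term depends on $\lambda$.

\section{Stability of the Forum}
\label{sec:stability}

\begin{proofof}{Theorem \ref{thm:main}(a)}
Let $\lambda<K-3\eps$, and suppose that a fluid path has $\inf_t|Q(t)|>0$. By Lemma \ref{lem:fluid}, it suffices to reach a contradiction.

{\em Step 1: All queues follow the chain.} The bottleneck empties. By Lemma \ref{lem:chain}, from some time on $Q_0=\cdots=Q_k=R$ and $|\dot R|\leq BK$. Whenever $X_x>2R$, the third regulating expert gives $\dot X_x\leq-\eps\beta$. Whenever $Q_v>R$, the first regulating experts give $\dot Q_v\leq-\eps\beta$. So eventually $X_x\leq2R$ and $Q_v\leq R$. Then $|Q|=R$, so $R$ is bounded away from zero, and Lemma \ref{lem:chain}(a) forces $\lambda>\lambda_1>1+\eps$.

Now if $Q_v<R$, no regulating expert serves $v$, and $\dot Q_v\geq\eps\beta/2$. Likewise $\dot X_x\geq\eps\beta/2$ if $X_x<R/2$. So from some time on,
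\[
Q_v=R,\qquad -R/2\leq y_x\leq R\quad\mbox{for all registers }x.
\]
All nearby states are then balanced, so \eqref{eqn:control} and \eqref{eqn:registers} apply. The guard acts only on registers with $|y_x|\geq R/2$, and it moves them toward zero.

{\em Step 2: The outer clock is comparable to $R$.} If $R>100N$, then $\dot R\leq-B\eps+1=-299$, while $|\dot N|\leq2$. So eventually $R\leq100N$. For the other direction, let
\[
\Theta=8a^++6a^-+7b^++5b^-,
\]
where $a^-=(-a)^+$, so that $5N\leq\Theta\leq15N$. A clock with gain $1/2$ has $\dot\Theta=-1$ in every quadrant. If $\Theta>0.3R$, then $N>R/50$, so the gain is $1/2$ and $\rho=1+2\eps$. The guard only decreases $\Theta$, and the clock crosses the axes at nonzero speed, so $\dot\Theta\leq-1$. Also $\dot R\geq B(\lambda_1-1-2\eps)-1=-3$. Hence $\Theta-0.3R$ decreases at rate at least $0.1$ when positive, and eventually
\begin{equation}
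16N\leq R\leq100N. \label{eqn:comparable}
\end{equation}
From then on the outer clock is unguarded and stays away from the origin, so it makes infinitely many rounds.

{\em Step 3: The margin becomes negligible.} Consider a round starting at $(L,0)$ with $|m|+|m'|=\sigma$, and let $L',\sigma'$ be the values at its end. Each stage lasts time $L$ and, by \eqref{eqn:comparable}, starts with $|y|\leq100L$.

Stage 1 therefore brings $m$ and the work registers to zero. It does not increase $|m|+|m'|$. Indeed, while $m\neq0$, $|m|$ falls at least as fast as $|m'|$ can rise, and while $m=0$, the averaged value of $\sgn m$ is zero. In the same way, Stage 2 brings $m'$ to zero and does not increase $|m|+\frac32|m'|$. Stage 3 does not increase $|m|$. So Stage 4 starts with $m'=0$ and $|m|=\nu L$, where $\nu\leq\min(100,\frac32\sigma/L)$.

Let $\theta\in[0,1]$ be the average weight of the brake during Stage 4. Then $L'=(2-\frac32\theta)L$, and
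\[
\sigma'\leq(\nu-100\theta)^+L\leq\nu(1-\theta)L\leq\nu L'/2 .
\]
Thus $\sigma'/L'\leq\frac34\,\sigma/L$, and $\sigma/L$ tends to zero over the rounds.

{\em Step 4: The halt is seen in every late round.} Choose $\ell\geq1$ with $\eta\doteq z_1^{(\ell)}>0$, and consider a round with $\sigma/L$ small. After Stage 1, the margin and work registers stay below $3L/2$ in size, since they are loaded to at most $L/4$ and have speed at most $1$ in Stage 3. As $R/2\geq8N\geq2L$, they are unguarded. So Stage 3 starts with $z=Lz^{(0)}$, $a'=u$ and the other work registers zero, where $|u-L/8|\leq\sigma$.

During Stage 3 the work registers form a $\Delta$-path for every $\Delta>0$. For small $\sigma/L$ we have $8u(1-2^{-\ell})<L$, so $\ell$ inner turns are completed, by Lemma \ref{lem:program}(b). Since $h$ does not decrease in this stage, it ends with $h\geq\eta L>\frac32\sigma\geq|m|$. The brake is then on throughout Stage 4, and $L'=L/2$. This holds in all sufficiently late rounds, so $\inf R=0$ by \eqref{eqn:comparable}, a contradiction.
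\end{proofof}

\begin{proofof}{Theorem \ref{thm:main}(b)}
Above the load $K-3\eps$, the bottleneck queue diverges by the law of large numbers. So let $1+3\eps\leq\lambda\leq K-3\eps$. By irreducibility, it suffices to find one initial state from which $|Q(t)|\to\infty$ with positive probability.

{\em Step 1: One round with noise.} Consider a $\Delta$-path of $G$, with $\Delta\geq1$. Let it start with $(a,b)=(L,0)$, with all other registers at most $L$ in size, and with $\mu\doteq m+m'\in(0,L/16]$. Suppose $L$ is large and $\Delta\log L/\mu$ is sufficiently small. We claim that the round lasts $4L+O(\Delta)$ and ends with
\begin{equation}
L'=2L+O(\Delta),\qquad \mu'=\tfrac32\mu+O(\Delta). \label{eqn:round}
\end{equation}
We also claim that throughout the round $N\geq L/4$, and the margin and work registers are at most $3L/2$ in size.

By Lemma \ref{lem:program}(a), the passages between stages change each register by $O(\Delta)$. Stage 1 conserves $m+m'$ and brings $m$ and the work registers to $O(\Delta)$. Stage 2 conserves $m+\frac32m'$ and $a'+m'-t/8$, and brings $m'$ to $O(\Delta)$. So, up to $O(\Delta)$, Stage 3 starts with $m=\frac32\mu$, $z=Lz^{(0)}$, $a'=u\doteq L/8+\mu$, and the other work registers zero.

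Choose $\ell=O(\log L)$ with $\mu/4<2^{-\ell}u\leq\mu/2$. By Lemma \ref{lem:program}(b), completing $\ell$ inner turns would take time at least $L+4\mu-O(\Delta\log L)$, which is longer than Stage 3. All $z_1^{(i)}$ vanish and $h$ does not decrease, so the stage ends with $h=O(\Delta\log L)$. In Stage 4 we thus have $m-h>2\Delta$, and the brake is off. This proves \eqref{eqn:round}. The margin and work registers are at most $L+\mu+O(\Delta)$ in size in Stage 1 and at most $L/4$ in Stage 2, and they then move by at most $L+O(\Delta)$. This proves the bound on their size.

{\em Step 2: All rounds.} Start with $a=L_0$, $m=\mu_0=L_0/32$, and all other registers zero. Suppose that, for each $j\geq0$, the path is a $\Delta_j$-path of $G$ on the time interval $[0,10\cdot2^jL_0]$, where $\Delta_j=c_1(2^jL_0)^{0.55}$ for a constant $c_1$. Since $2^{0.55}<3/2$,
\begin{equation}
\sum_{j\geq0}\frac{\Delta_j\log(2^jL_0)}{(3/2)^j\mu_0}\ \to\ 0\quad\mbox{as }L_0\to\infty. \label{eqn:summable}
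\end{equation}
Let $L_j,\mu_j$ be the values at the start of round $j$. For large $L_0$, we claim that $L_j/(2^jL_0)$ and $\mu_j/((3/2)^j\mu_0)$ stay in $[0.9,1.1]$. Indeed, as long as they do, Step 1 applies to round $j$, and that round ends before time $10\cdot2^jL_0$. By \eqref{eqn:round}, the total change in either ratio is at most a constant times the sum in \eqref{eqn:summable}. So Step 1 applies to every round, and $N\to\infty$.

{\em Step 3: The forum follows the program.} Let $L_0$ be a large multiple of $32\Lambda$. Start the forum with $Q_0=\cdots=Q_k=Q_v=100L_0$ and with the registers of Step 2. We ignore the bottleneck, which affects no other topic. By \eqref{eqn:doob} and a union bound, with probability $1-O(L_0^{-0.1})$ we have
\[
\max_{t\leq10\cdot2^jL_0}|M(t)|\leq(2^jL_0)^{0.55}\quad\mbox{for all }j\geq0 .
\]
We argue on this event. Call a state {\em safe} if $R\geq2\Lambda n$, if $N<Q_v/50$, and if $Q_0,\ldots,Q_k,Q_v$ and all the $X_x$ lie between $3R/4$ and $5R/4$. A safe state is balanced and has no cancelled assignments. In it the guard vanishes and $\tilde G=G$. The initial state is safe. Suppose that $Q$ first becomes unsafe at a finite time $\tau$, and use bars for quantities computed from $\bar Q$.

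By \eqref{eqn:registers}, the path $\bar y$ satisfies the hypothesis of Step 2 up to time $\tau$. Consider a time at most $\tau$ in round $j$. By Lemma \ref{lem:chain}(c), all chain queues are $\bar R+O(\Delta_j)$. The drift $(\lambda-1-K\chi)\beta$ moves $Q_v$ toward $Q_k$ at a speed exceeding $BK$, which bounds the speed of $\bar R$. So $Q_v=\bar R+O(\Delta_j)$ as well.

If $\bar R<99\bar N$, then $N>Q_v/100$, because $\bar N\geq L_j/4$ is much larger than $\Delta_j$. In that case \eqref{eqn:control} and Lemma \ref{lem:chain}(b) show that $\bar R$ increases at rate at least $B\eps-1=299$, while $99\bar N$ increases at rate at most $198$. Hence $\bar R\geq99\bar N$ up to time $\tau$. By Step 1, $|\bar y|\leq6\bar N\leq\bar R/16$.

At time $\tau$, therefore, $\bar Q$ satisfies every condition of safety with a slack proportional to $L_j$. Since $|Q-\bar Q|=O(\Delta_j)$, the state $Q(\tau)$ is safe when $L_0$ is large, a contradiction. So the state is always safe, and $\bar R\geq99\bar N\to\infty$. As $\Delta_j/L_j\to0$, we get $|Q(t)|\to\infty$ on an event of positive probability.
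\end{proofof}

\section{Conclusions}

We determined how accurately the capacity of the Two-phase Greedy scheduler can be computed from the description of a QA forum. With teams of at most $K\geq2$ experts, linear programming gives it to within a factor $K$, and no algorithm attains a smaller factor. The reason is that forums in which the scheduler achieves capacity cannot be told apart from forums in which it barely exceeds its guarantee.

The forums constructed here are very large, and the result does not exclude better estimates for structured families, such as those in which every team's rate is a fixed multiple of its best member's rate. The proof also needs ties to be broken in the same way in all groups of experts. It remains open whether the same gap holds when ties are broken independently at random, and how few topics suffice for it.

\end{document}
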